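# Nonlinear preconditioning and nearly optimal iteration bounds for distributed model predictive control

Claude

*Autonomous unpublished manuscript*

Abstract— **In distributed model predictive control (DMPC), preconditioning should reduce the number of communication rounds while preserving the communication pattern. The known bounds for preconditioned dual gradient methods still depend on the conditioning of the data. We show that this dependence can be removed. Consider linear subsystems with local polytopic constraints, coupled over a tree of diameter $D$, and an initial state in the feasible set scaled by $\beta<1$. We compute an exactly feasible solution in $O(D\log^2 s+\zeta D\log s/(1-\beta))$ rounds, sending one real number per coupling signal and round. Here $s$ is the number of constraints and $\zeta$ is the asymmetry of the constraint sets, which is one for symmetric sets. The cost can also be made no larger than the optimal cost at the state scaled by $1/\beta$. The ratio between constrained and unconstrained optimal costs then enters the bound, but only logarithmically. Cycles in the graph add a factor that is bounded in terms of the graph. The preconditioner is nonlinear, and each subsystem must store and optimize over the model of the subtree below it. Conversely, for $\beta\ge 1/2$ and $\zeta/(1-\beta)\ge40$, we prove that $\Omega(\zeta D/(1-\beta))$ rounds are needed in the worst case, whatever is computed offline, if the number of bits per message is polynomial in the number of coupling signals and in $\log s$.**

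## I. Introduction

A DMPC controller solves the same optimization problem at every sample, with only the initial state $\bar x$ changing. Much work can therefore be done offline. Giselsson [5] uses this to precondition the fast dual gradient method of [8], and identifies the goal in the distributed case: as few iterations as possible with an unchanged communication pattern. The preconditioner in [5] minimizes an iteration bound that holds on $\beta\mathbb X_N$, the set of feasible initial states scaled by $\beta<1$. The leading term of that bound is the product of $1/(1-\beta)$ and several data-dependent factors. These involve the Lipschitz constant of the dual gradient, the distance to the constraints, the unconstrained cost, and the ratio $\kappa$ between constrained and unconstrained costs. More general metrics are studied in [6], [7], and the resulting bounds remain data dependent.

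We ask which of these factors survive the best possible offline preparation. For the task of finding a feasible solution on a tree, only three quantities matter, up to logarithms in the number of constraints. They are the margin $1-\beta$, the diameter $D$, and the asymmetry $\zeta$ of the constraint sets. Theorem 1 shows that about $\zeta D/(1-\beta)$ rounds suffice, and it also gives a cost guarantee in which $\kappa$ enters logarithmically. Theorem 2 shows that, for $\beta\ge1/2$ and large $\zeta/(1-\beta)$, no algorithm with messages of polynomial bit length can improve this by more than logarithmic factors.

Earlier bounds that avoid conditioning depend polynomially on a dimension. This is the case for price-directive decomposition [10], for $\ell_\infty$ regression [11], and for communication protocols for linear programming [18]. In DMPC, the relevant dimension grows with the horizon. Multiplicative-weights protocols [4] have round bounds that are logarithmic in the number of constraints, but quadratic in the inverse accuracy and in a data-dependent width. One can also send the whole state to one subsystem, but this is slow when many states lie behind a link that carries few signals.

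Our preconditioner measures a change in a coupling signal by how far the constrained variables of a subtree must move to follow it. The resulting norm is polyhedral, and we work with it by lifting each signal to a trajectory of the subtree. The lifted iterates are long, but each can be reconstructed from the short signal alone. The price is local computation and storage, which we do not try to minimize. Theorem 3 shows that the subtree model cannot be replaced by an exchanged summary whose size is polynomial in the number of coupling signals.

Several ingredients come from elsewhere. The scaled Slater vector and the normalization of the constraints are from [5], and constraint tightening for DMPC appears in [9]. Measuring a residual by the effort needed to correct it is the idea behind Sherman's congestion approximators [16]. Our weight recursion is a single-loop, unnormalized variant of Sherman's area-convex regularization [17], see also [12], and the cost is handled by a step of Chambolle–Pock type [3]. Long iterates are kept implicit in the streaming algorithm of [2]. The lower bounds use pointer chasing [14], which was combined with network distance in [13]. Unlike the multi-round bounds in [1], [15], they place no restriction on local computations.

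## II. Problem setup and preliminaries

We consider $M\ge2$ subsystems on the nodes of a connected graph. Subsystem $i$ has initial state $\bar x_i$ and dynamics

$$x^i_{t+1}=\sum_j\big(A_{ij}x^j_t+B_{ij}u^j_t\big),$$

where $j$ ranges over $i$ and its neighbors. Over a horizon $N$, each subsystem has its own positive definite quadratic cost and its own state, input and terminal constraint sets. These sets are compact polytopes with the origin in the interior. The *asymmetry* $\zeta\ge1$ is the smallest number such that $-\mathcal Y\subseteq\zeta\mathcal Y$ for each such polytope $\mathcal Y$.

For a link $e$, let $q_e\ge1$ be the number of scalar signals through which its two subsystems affect each other over the horizon, and let $q=\max_e q_e$. We give each subsystem a copy of its incoming signals, with symmetric bounds that are wide enough to be redundant. We then divide every inequality by its right-hand side and use the left-hand sides as variables. This change of variables is injective, and its range is described by local equalities. The DMPC problem becomes

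$$\begin{aligned}V_N(\bar x)=\min_y\quad&J(y):=\tfrac12\sum_i y_i^TH_iy_i\\ \text{s.t.}\quad&\mathbf A_iy_i=\mathbf b_i\bar x_i&&\text{for all } i,\\ &G_{ij}y_i=G_{ji}y_j\in\mathbb R^{q_e}&&\text{for all links } e=\{i,j\},\\ &-\zeta\le y\le 1,\end{aligned}\tag{1}$$

where $H_i\succeq0$, $y\in\mathbb R^s$, and $s$ is the number of inequalities before the change of variables. The lower bounds on $y$ are implied by the other constraints.

Let $\mathbb X_N$ be the set of $\bar x$ for which (1) is feasible. Let $V_0(\bar x)$ be the optimal value without the inequalities, which is a positive definite quadratic form. As in [5], $\kappa\ge1$ denotes a known number with $V_N\le\kappa V_0$ on $\mathbb X_N$.

For $\beta\in(0,1)$ and $\bar x\in\beta\mathbb X_N$, let $y^\beta$ be $\beta$ times the solution to (1) at $\bar x/\beta$. This is the Slater vector of [5]. It satisfies the equalities in (1), and

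$$-\beta\zeta\le y^\beta\le\beta,\qquad V_0(\bar x)\le J^\beta\le\kappa V_0(\bar x),\tag{2}$$

where $J^\beta:=J(y^\beta)=\beta^2V_N(\bar x/\beta)$.

### A. Communication model

All matrices, as well as $\beta$, are known to all subsystems offline. Online, only subsystem $i$ knows $\bar x_i$, and it must output $y_i$. In one *round*, each subsystem performs a local computation and sends one message to each neighbor. In our algorithm a message on link $e$ has at most $q_e$ real entries, so its size is of the same order as in dual decomposition. Word length is treated in Section V.

Until Corollary 2, the graph is a tree with diameter $D$. We choose a root and let $h\le D$ be the height. The parent of $i$ is $i^-$, and $\mathcal T_i$ is the subtree rooted at $i$. The coupling equality between $i$ and its parent is written $G_iy_i=G_i'y_{i^-}$.

The following fact is standard dynamic programming.

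*Lemma 1:* A fixed sum of local positive semidefinite quadratic forms can be minimized subject to the equalities in (1), and the optimal value made known to all subsystems, in $4h$ rounds.

*Proof.* Consider the least cost of $\mathcal T_i$ as a function of $G_iy_i$. It is a nonnegative convex quadratic on an affine set. Its Hessian and the direction of that set do not depend on $\bar x$, so one minimizer determines the function up to an additive constant. These minimizers are passed upward, and the optimal coupling signals are passed downward. Two more passes add and distribute the local costs. □

### B. Notation

Products and inequalities between vectors are elementwise, and logarithms are natural. For vectors made up of subsystem blocks, $\langle\cdot,\cdot\rangle_H$ and $\|\cdot\|_H$ use the weight $H_j$ on every block that belongs to subsystem $j$. Thus $J(y)=\frac12\|y\|_H^2$.

## III. A nonlinear preconditioner

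This section introduces the preconditioner and one phase of the algorithm. It then shows that a phase can be run with short messages.

For each $i$ other than the root, let $\mathcal L_i$ be the space of vectors $w=(w_j)_{j\in\mathcal T_i}$ that satisfy all equalities inside $\mathcal T_i$ with zero initial state. Define

$$\Pi_iw=G_iw_i,\qquad \mathcal W_i=\{w\in\mathcal L_i:\|w\|_\infty\le1\}.$$

The pair $(\Pi_i,\mathcal W_i)$ is the preconditioner for the link from $i$ to its parent. It does not depend on $\bar x$.

A phase starts from a scalar $\rho\ge1$ and a reference $y^\circ$ that satisfies the equalities in (1). Each link has two lifted variables, $a_i$ chosen by subsystem $i$ and $c_i$ chosen by its parent. The constraints of subsystem $i$ are

$$\begin{aligned}&\mathbf A_iy_i=\mathbf b_i\bar x_i,&&-\beta\zeta\le y_i\le\beta,\\ &a_i\in\mathcal W_i,&&\rho\,\Pi_ia_i=G_i(y_i-y_i^\circ),\\ &c_j\in\mathcal W_j,&&\rho\,\Pi_jc_j=G_j'(y_i-y_i^\circ)\quad\text{for all children } j.\end{aligned}\tag{3}$$

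The root has no variable $a_i$. No variable is shared between subsystems, and $a_i=c_i$ implies the coupling equality. The stacked vectors $a$ and $c$ have at most $hs$ entries each.

*Algorithm 1:* **One phase, with parameters $\rho$, $K$, $\Lambda$ and $\omega\ge0$**

Set $\gamma=1/100$, $a^0=c^0=r^0=S^0=0$, and $p_\sigma^0=p_\sigma^{-1}=\mathbf 1$ for $\sigma=\pm1$.

1) For $k=0,\dots,K-1$, let $(y^{k+1},a^{k+1},c^{k+1})$ minimize

$$\begin{aligned}F^k={}&\sum_{\sigma=\pm1}\Big[\big\langle p^k_\sigma,\tfrac12(a^2+c^2)+(\sigma+\tfrac18r^k)(a-c)\big\rangle-\big\langle p_\sigma^{k-1},a^ka+c^kc\big\rangle\Big]\\ &+\omega J(y)+\frac{\omega\rho}2\Big[\|a-a^k\|_H^2+\|c-c^k\|_H^2+\langle S^k+r^k,a-c\rangle_H\Big]\end{aligned}$$

subject to (3). Then set $r^{k+1}=a^{k+1}-c^{k+1}$, $S^{k+1}=S^k+r^{k+1}$, and

$$p_\sigma^{k+1}=p_\sigma^k+\gamma\Big[p_\sigma^k(\sigma+\tfrac18r^k)r^{k+1}-p_\sigma^{k-1}\big(a^k(a^{k+1}-a^k)+c^k(c^{k+1}-c^k)\big)\Big].\tag{4}$$

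2) Let $\bar y=\frac1K\sum_{k=1}^Ky^k$. The root outputs its block of $\bar y$. Going downward, a subsystem $i$ at depth $d$ receives $G_i'\hat y_{i^-}$ and computes

$$w^{(i)}\in\arg\min\big\{\|w\|_H:\ w\in\mathcal L_i,\ \Pi_iw=G_i'\hat y_{i^-}-G_i\bar y_i,\ \|w\|_\infty\le d\rho\Lambda/K\big\}.\tag{5}$$

It outputs $\hat y_i=\bar y_i+w^{(i)}_i$.

We first show that the weights $p_\sigma^k$ grow exponentially with the accumulated residual $S^k$.

*Lemma 2:* For any sequences $a^k,c^k$ with entries in $[-1,1]$ and $a^0=c^0=0$, the recursion (4) gives

$$p_\sigma^{k-1}\le2p_\sigma^k,\qquad p_\sigma^k\ge\exp\big(\gamma(\sigma S^k-1)\big)\qquad\text{for all }k\ge0.$$

*Proof.* Fix $\sigma$ and one entry. Write $w^k=(a^k,c^k)\in[-1,1]^2$, $\Delta_k=w^{k+1}-w^k$, and $\theta_k=p^{k+1}_\sigma/p^k_\sigma-1$. Then $\theta_{-1}=0$ and

$$\theta_k=\gamma\Big[(\sigma+\tfrac18r^k)r^{k+1}-\frac{\langle w^k,\Delta_k\rangle}{1+\theta_{k-1}}\Big].$$

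If $|\theta_{k-1}|\le\frac12$, then $|\theta_k|\le\gamma\big(\frac54|r^{k+1}|+2\sqrt2\|\Delta_k\|\big)\le10.5\gamma$. By induction $|\theta_k|\le\frac12$ for all $k$, which gives positivity and the first claim. Squaring the same estimate and using $\gamma=1/100$ gives

$$2\theta_k^2\le\gamma\big(\tfrac1{16}(r^{k+1})^2+0.32\|\Delta_k\|^2\big).\tag{6}$$

We also have

$$r^kr^{k+1}\ge\tfrac12(r^{k+1})^2-\|\Delta_k\|^2,\qquad 2\langle w^k,\Delta_k\rangle=\|w^{k+1}\|^2-\|w^k\|^2-\|\Delta_k\|^2,$$

$$\gamma\Big|\frac1{1+\theta_{k-1}}-1\Big|\,|\langle w^k,\Delta_k\rangle|\le2\sqrt2\gamma|\theta_{k-1}|\|\Delta_k\|\le\theta_{k-1}^2+2\gamma^2\|\Delta_k\|^2.$$

Since $\log(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le\frac12$, summation yields

$$\log p_\sigma^k\ge\gamma\sigma S^k-\tfrac\gamma2\|w^k\|^2+\sum_{j<k}\Big[\tfrac\gamma{16}(r^{j+1})^2+\big(\tfrac{3\gamma}8-2\gamma^2\big)\|\Delta_j\|^2-2\theta_j^2\Big].$$

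Each summand is nonnegative by (6), and $\|w^k\|^2\le2$. □

The next lemma shows that the lifted variables never need to be transmitted.

*Lemma 3:* If its optimization problems are feasible, Algorithm 1 can be run in $K+h$ rounds with messages of $q_e$ real numbers on link $e$.

*Proof.* The function $F^k$ is a sum of functions of the individual blocks $y_i$, $a_i$ and $c_i$. Its minimization therefore splits into one convex quadratic program per subsystem.

Suppose that both $i$ and $i^-$ know all earlier values of $a_i$ and $c_i$. They then know the weights of their link, and hence the term $f(a_i)$ of $F^k$ that contains $a_i$. This term is strictly convex by Lemma 2. In (3), $a_i$ is tied to the other variables only through $\Pi_ia_i$. Hence $a_i^{k+1}$ is the unique minimizer of $f$ over

$$\{w\in\mathcal W_i:\Pi_iw=\Pi_ia_i^{k+1}\}.$$

Subsystem $i$ sends $\Pi_ia_i^{k+1}$, and its parent recovers $a_i^{k+1}$ by solving this problem. In the same round the parent sends $\Pi_ic_i^{k+1}$, from which $i$ recovers $c_i^{k+1}$. Step 2 takes $h$ further rounds. □

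## IV. Algorithm iteration bounds

We first bound the error after one phase and then combine several phases.

### A. Error after one phase

We say that $y^\circ$ *has radius* $\rho$ if it satisfies the equalities in (1) and

$$\|y^\circ-y^\beta\|_\infty\le\rho,\qquad J(y^\circ-y^\beta)\le\rho^2J^\beta.$$

When $\omega=0$, the condition on $J$ is omitted.

*Lemma 4:* Let $\bar x\in\beta\mathbb X_N$ and let $y^\circ$ have radius $\rho\ge1$. Suppose that either

1) $\omega=0$ and $\Lambda\ge100\log(3hs)$, or

2) $\bar x\ne0$, $\omega=200hs/V_0(\bar x)$ and $\Lambda\ge100\log\big(3hs(1+(2h\rho+K)\kappa)\big)$.

Set $\eta=h\rho\Lambda/K$. Then Algorithm 1 is well defined, its output satisfies the equalities in (1), and

$$-\beta\zeta-\eta\le\hat y\le\beta+\eta.$$

In case 2, also $J(\hat y)\le(1+\eta)^2J^\beta$. In both cases $\hat y$ has radius $2\zeta+\eta$.

*Proof.* Let $a_i^*=c_i^*$ be the restriction of $(y^\beta-y^\circ)/\rho$ to $\mathcal T_i$. It lies in $\mathcal W_i$, so $(y^\beta,a^*,c^*)$ satisfies (3). Define

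$$\Phi_k=\sum_{\sigma=\pm1}\Big[\gamma^{-1}\langle p_\sigma^k,\mathbf 1\rangle+\big\langle p_\sigma^{k-1},a^k(a^k-a^*)+c^k(c^k-c^*)\big\rangle\Big],$$

$$\Psi_k=\tfrac12\|a^k-a^*\|_H^2+\tfrac12\|c^k-c^*\|_H^2+\tfrac14\|S^k\|_H^2.$$

Every entry of $a^k(a^k-a^*)+c^k(c^k-c^*)$ is at least $-\frac12$. Hence Lemma 2 gives

$$\Phi_k\ge99\sum_\sigma\langle p^k_\sigma,\mathbf 1\rangle,\qquad\|S^k\|_\infty\le1+100\log(\Phi_k/99).\tag{7}$$

Moreover $\Phi_0\le200hs$. In case 2 we have $\Psi_0=\|a^*\|_H^2\le2hJ^\beta$, because each subsystem lies in at most $h$ of the subtrees.

*Descent.* By optimality, the gradient of $F^k$ at the new iterate has a nonpositive inner product with

$$(y^{k+1}-y^\beta,\ a^{k+1}-a^*,\ c^{k+1}-c^*).$$

Since $a^*=c^*$, the first line of $F^k$ contributes exactly $\Phi_{k+1}-\Phi_k$, by (4). The term $\omega J$ contributes at least $\omega(J(y^{k+1})-J^\beta)$, by convexity. The last term contributes $\omega\rho$ times

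$$\Psi_{k+1}-\Psi_k+\tfrac12\|a^{k+1}-a^k\|_H^2+\tfrac12\|c^{k+1}-c^k\|_H^2-\tfrac14\|r^{k+1}-r^k\|_H^2+\tfrac14\|r^k\|_H^2,$$

which is at least $\Psi_{k+1}-\Psi_k$. Summing over $k$ and using convexity of $J$, we obtain

$$\Phi_K+\omega\Big[\tfrac\rho4\|S^K\|_H^2+KJ(\bar y)\Big]\le200hs+\omega(2h\rho+K)J^\beta.\tag{8}$$

Together with (2) and (7), this gives $\|S^K\|_\infty\le\Lambda$ in both cases.

*Feasibility.* Averaging (3) shows that $\bar y$ satisfies the first line of (3), and that

$$G_i'\bar y_{i^-}-G_i\bar y_i=-\tfrac\rho K\Pi_iS_i^K,\qquad S_i^K\in\mathcal L_i.$$

Set $w^{(i)}=0$ at the root. By induction on the depth, the vector

$$w^{(i^-)}\big|_{\mathcal T_i}-\tfrac\rho KS_i^K\tag{9}$$

is feasible in (5). Thus Step 2 is well defined, $\hat y$ satisfies all equalities, and $\|\hat y-\bar y\|_\infty\le\eta$.

*Cost.* Let $e^d$ equal $\hat y-\bar y$ on subsystems of depth less than $d$, and equal $w^{(i)}$ on $\mathcal T_i$ for each $i$ of depth $d$. Then $e^0=0$ and $e^h=\hat y-\bar y$. Comparing each minimizer in (5) with (9) gives

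$$\|e^d\|_H\le\|e^{d-1}\|_H+\frac\rho K\Big(\sum_{i\text{ of depth }d}\|S_i^K\|_H^2\Big)^{1/2}.$$

It follows that $J(e^h)\le h\rho^2\|S^K\|_H^2/(2K^2)$. In case 2, divide (8) by $\omega K$ and use $\Phi_K\ge0$ and $V_0(\bar x)\le J^\beta$. With $t=K/(2h\rho)$, this gives

$$J(\bar y)+tJ(e^h)\le(1+3h\rho/K)J^\beta.$$

By the Cauchy–Schwarz inequality and $\Lambda\ge3$,

$$J(\hat y)\le(1+1/t)\big(J(\bar y)+tJ(e^h)\big)\le(1+\eta)^2J^\beta.$$

The statement on the radius follows from (2) and the triangle inequality. □

### B. Bounds on the number of rounds

*Theorem 1:* Let the graph be a tree with diameter $D$, let $\beta\in(0,1)$, and let $\bar x\in\beta\mathbb X_N$. With messages of at most $q_e$ real numbers on each link $e$, the subsystems can compute

1) a feasible point of (1) in

$$O\Big(D\log^2s+\frac{\zeta D\log s}{1-\beta}\Big)\ \text{rounds};$$

2) a feasible point with $J(\hat y)\le V_N(\bar x/\beta)$ in

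$$O\Big(D\ell^2+\frac{\zeta D\ell}{1-\beta}\Big)\ \text{rounds},\qquad\ell=\log\frac{s\zeta\kappa}{1-\beta}.$$

*Proof.* For part 1, use Lemma 1 to minimize $\|y\|_2^2$ subject to the equalities. Comparison with $y^\beta$ shows that the minimizer has radius $\rho_0=\zeta(1+\sqrt s)$. Take $\omega=0$ and $\Lambda=100\log(3hs)$, which is $O(\log s)$ since $h\le s$.

For part 2, first compute $V_0(\bar x)$ by Lemma 1. If it is zero, return zero. Otherwise minimize $J(y)+V_0(\bar x)\|y\|_2^2$ subject to the equalities. Lemma 1 applies because all subsystems now know this form. Comparison with $y^\beta$ gives

$$\|y^\circ\|_2^2\le\kappa+\zeta^2s,\qquad J(y^\circ)\le(1+\zeta^2s)J^\beta.$$

So $y^\circ$ has radius $\rho_0=\zeta(1+\sqrt{\kappa+s})$. Take $\omega$ as in case 2 of Lemma 4, and $\Lambda=C_0\ell$ for a constant $C_0$.

In both parts, run $\lceil\log_4(\rho_0/\zeta)\rceil$ phases with $K=\lceil4h\Lambda\rceil$, each starting from the previous output. By Lemma 4 we may use the radii $\rho_{j+1}=2\zeta+\rho_j/4$. They satisfy $\rho_j\le8\zeta/3+4^{-j}\rho_0$, so the last output has radius $4\zeta$.

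Run one more phase with $\rho=4\zeta$ and $K=\lceil4\zeta h\Lambda/(1-\beta)\rceil$. Then $\eta\le1-\beta$, so the output is feasible. In part 2 its cost is at most

$$(2-\beta)^2\beta^2V_N(\bar x/\beta)\le V_N(\bar x/\beta).$$

In every phase of part 2, the lower bound required of $\Lambda$ is $O(\ell+\log\Lambda)$. It therefore holds for a sufficiently large absolute constant $C_0$. The number of rounds follows from Lemma 3. □

We next compare with the optimal cost at $\bar x$ itself.

*Corollary 1:* Under the assumptions of Theorem 1, let $\epsilon\in(0,1]$. A feasible point with $J(\hat y)\le(1+\epsilon)V_N(\bar x)$ can be computed in

$$O\Big(D\ell_\epsilon^2+\frac{\zeta D\sqrt\kappa\,\ell_\epsilon}{\epsilon(1-\beta)}\Big)\ \text{rounds},\qquad\ell_\epsilon=\log\frac{s\zeta\kappa}{\epsilon(1-\beta)}.$$

*Proof.* Let $t=\epsilon(1-\beta)/(3\sqrt\kappa)$ and $\theta=t\beta/(1-\beta)\in[0,1]$. Then

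$$(1+t)\bar x=(1-\theta)\bar x+\theta\bar x/\beta\in\mathbb X_N.$$

The function $\sqrt{V_N}$ is convex, since it is a partial minimum of a seminorm over a convex set. Also $V_N(\bar x/\beta)\le\kappa V_N(\bar x)/\beta^2$. Therefore

$$V_N((1+t)\bar x)\le(1+\epsilon/3)^2V_N(\bar x)\le(1+\epsilon)V_N(\bar x).$$

Apply part 2 of Theorem 1 with $1/(1+t)$ in place of $\beta$. □

*Corollary 2:* On a connected graph with $M$ nodes and $E$ links, Theorem 1 and Corollary 1 hold with $D$ replaced by $ME$.

*Proof.* Choose a spanning tree that maximizes the sum of the $q_e$. Relay the signals of every other link along its tree path, using copies with redundant bounds. This changes $\log s$ by at most a constant factor, and it leaves $V_N$, $\zeta$ and $\kappa$ unchanged.

By maximality, a link routed through a tree link $e$ has at most $q_e$ signals. Thus $e$ carries at most $Eq_e$ signals, and one round on the tree can be carried out in $E$ rounds with the original message sizes. The tree has diameter less than $M$. □

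*Remark 1:* The quadratic program of subsystem $i$ has at most twice as many variables as $\mathcal T_i$ has constraints. Near the root it is comparable in size to (1). The results above concern communication only.

## V. Optimality of the preconditioning

A real number can encode arbitrarily much information, so a lower bound must limit the number of bits. We first check that the iterations of Algorithm 1 tolerate such a limit. We then construct hard problems.

### A. Finite word length

*Proposition 1:* In case 1 of Lemma 4, suppose that $\|y^\circ-y^\beta\|_\infty\le\rho/2$. Then Step 1 of Algorithm 1 can be modified to use $O(q_e\log(sK))$ bits per message. With Step 2 carried out exactly, the conclusions of Lemma 4 hold with $\Lambda+2$ in place of $\Lambda$.

*Proof.* Let $\mathcal Z_i=\Pi_i\mathcal W_i$, and add the constraints $\Pi_ia_i,\Pi_ic_i\in\frac12\mathcal Z_i$ to (3). They hold for $a^*$ and $c^*$.

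Replace each message $z$ by a point $\tilde z$ from a fixed net in $\frac12\mathcal Z_i$, with $\tilde z-z\in\tau\mathcal Z_i$. By a volume argument, $(1+1/\tau)^{q_e}$ net points suffice. Both ends of the link use the lifted vector reconstructed from $\tilde z$ in all later updates.

The point $z+(\tilde z-z)/(2\tau)$ lies in $\mathcal Z_i$. Taking convex combinations with one of its preimages shows that every preimage of $z$ in $\mathcal W_i$ is within $4\tau$, in the maximum norm, of a preimage of $\tilde z$. The same holds with $z$ and $\tilde z$ exchanged.

Suppose inductively that $\Phi_k\le\Phi_0+k/K$ for the reconstructed sequence. By Lemma 2 and (7), the function $f$ in the proof of Lemma 3 is 1-strongly convex, and it is $O(hs)$-Lipschitz in the maximum norm on the cube. Its minimizers over the two preimage sets therefore differ by $O(\sqrt{hs\tau})$. The same holds for $c_i$.

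The quantity $\Phi_{k+1}-\Phi_k$ is $O(hs)$-Lipschitz in the new lifted iterate, and it is nonpositive at the exact minimizer. It is thus at most $1/K$ when $\tau$ is a small constant times $(hsK)^{-3}$. This completes the induction, and (7) still gives $\|S^K\|_\infty\le\Lambda$. Finally, rounding changes each averaged coupling residual by an element of $2\tau\rho\mathcal Z_i$, which is covered by increasing $\Lambda$ by 2. □

### B. Lower bounds

We use the following version of pointer chasing. Let $g_1,\dots,g_T:\mathbb Z_U\to\mathbb Z_U$ be independent uniformly random functions. Let $\alpha_0=0$, let $\alpha_1$ be uniform and independent of the functions, and set

$$\alpha_{t+1}=\alpha_{t-1}+g_t(\alpha_t).$$

One player holds the $g_t$ with odd $t$ and the other holds those with even $t$. The proof below follows the standard argument that originates in [14].

*Lemma 5:* Let the players communicate for any number of rounds before $\alpha_1$ is revealed, and for $T-1$ rounds of simultaneous messages afterwards. Suppose that all messages, together with $\alpha_1,\dots,\alpha_T$, occupy at most $Q$ bits. If the player who does not hold $g_T$ then outputs a list of at most 32 values, the list contains $\alpha_{T+1}$ with probability at most

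$$32/U+T\sqrt{Q/U}.$$

*Proof.* By averaging, we may assume that the protocol is deterministic. Let the holder of $g_j$ announce $\alpha_{j+1}$ after round $j$. Let $Z_j$ be the transcript after this announcement, where $Z_0$ consists of the offline transcript and $\alpha_1$. Given any partial transcript, the inputs of the two players are independent.

Let $\epsilon_j$ be the expected total variation distance between the law of $\alpha_{j+2}$ given $Z_j$ and the uniform law. For $j\ge1$, let $W$ consist of $Z_{j-1}$ and the round-$j$ message of the holder of $g_{j+1}$. The rest of $Z_j$, including $\alpha_{j+1}$, is determined by $Z_{j-1}$ and the other player's input. Consequently:

- $g_{j+1}$ has the same law given $Z_j$ as given $W$;
- $\alpha_{j+1}$ has the same law given $W$ as given $Z_{j-1}$.

The values $g_{j+1}(\alpha)$ are independent, so their mutual informations with $W$ sum to at most $Q$ bits. By Pinsker's inequality, the expected distance from uniform of $g_{j+1}(\alpha)$ given $W$, averaged over uniform $\alpha$, is at most $\sqrt{Q/U}$. Replacing the uniform $\alpha$ by $\alpha_{j+1}$ adds at most $\epsilon_{j-1}$. Hence

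$$\epsilon_j\le\epsilon_{j-1}+\sqrt{Q/U}.$$

Taking $W$ to be the offline transcript gives $\epsilon_0\le\sqrt{Q/U}$ in the same way. So $\epsilon_{T-1}\le T\sqrt{Q/U}$. Given $Z_{T-1}$, the list is independent of $\alpha_{T+1}$, and the claim follows. □

To encode the pointers by constraints, define the permutations

$$\pi_t(\alpha,\alpha')=(\alpha',\alpha+g_t(\alpha'))$$

of $\mathbb Z_U^2$. With $v_t=(\alpha_t,\alpha_{t+1})$ we have $v_t=\pi_t(v_{t-1})$.

Let $\delta\le1/32$ and $n_0=\lceil10\delta^{-2}\log U\rceil$. By Hoeffding's inequality and a union bound, there are vectors $\phi_v\in\{\pm n_0^{-1/2}\}^{n_0}$, $v\in\mathbb Z_U^2$, with $|\langle\phi_v,\phi_{v'}\rangle|\le\delta$ for $v\ne v'$. For $z=(z_1,\dots,z_T)\in\mathbb R^{Tn_0}$, put

$$u=\tfrac12\sqrt{n_0}\,z,\qquad f_t(v)=\langle\phi_v,z_t\rangle\quad(1\le t\le T),$$

and let $f_0$ be the indicator function of $v_0$. We need two observations.

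(i) If $z_t=\phi_{v_t}$ for all $t$, then $\|u\|_\infty=\frac12$, $|f_t(v)|\le1$, and

$$|f_{t-1}(v)-f_t(\pi_t(v))|\le2\delta\qquad\text{for all }t,v.$$

(ii) If $\|u\|_\infty\le1$, then at most 32 points $v$ have $f_T(v)\ge\frac12$. Indeed, $\|z_T\|\le2$, so the number $L$ of such points satisfies $L/2\le2\sqrt{L+L^2\delta}$.

Constraints on affine functions of $u$ can be placed in two subsystems at distance $D$ as follows. Take $N=D$, and let $u$ be the input of the first subsystem at time zero, with $\|u\|_\infty\le1$. The $D-1$ subsystems on a shortest path act as one-step delays, and the first subsystem contains a delay line of the same length. Each end subsystem stores the constant terms of its affine functions as constant states. It has output states, driven by these constants and by the delayed input, that equal the affine functions at time $N$. The required constraints are its terminal constraints. All other initial states are zero, all other bounds are symmetric and redundant, and the remaining subsystems are trivial. This is a problem as in Section II, with $q=O(DTn_0)$.

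*Theorem 2:* Fix $C\ge1$. Consider any connected graph with $M\ge2$ nodes and diameter $D$. Let $\beta\in[\frac12,1)$ and $\zeta\ge1$ satisfy $\zeta/(1-\beta)\ge40$. There is a DMPC problem on this graph, with asymmetry $\zeta$ and $s\le(M\zeta/(1-\beta))^{O_C(1)}$, that has the following property.

Suppose that an algorithm knows all problem data offline and sends at most $(q\log s)^C$ bits per message. Suppose also that, for every $\bar x\in\beta\mathbb X_N$, it returns a feasible point with probability at least $\frac12$. Then it needs more than

$$\frac{\zeta D}{60(1-\beta)}$$

rounds. This bound applies already to the time at which the first end subsystem fixes its input.

*Proof.* Let $\delta=(1-\beta)/\zeta$ and $T=\lfloor1/(20\delta)\rfloor\ge2$. Assign the functions $g_t$ alternately to the two end subsystems, giving $g_T$ to the second. For all $v,v'$, the holder of $g_t$ has the constraint

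$$-\zeta\le\tfrac\zeta8\big(f_{t-1}(v)-f_t(v')\big)+\xi_{t,v,v'}\le1,\tag{10}$$

where

$$\xi_{t,v,v'}=\begin{cases}\beta-\zeta\delta/4&\text{if }v'=\pi_t(v),\\-\zeta/4&\text{otherwise.}\end{cases}$$

The functions $g_t$ and the value $\alpha_1$ affect only constant terms. They are therefore encoded in $\bar x$, and the matrices do not depend on them.

For the input in (i), the expression in (10) lies in $[\beta-\zeta\delta/2,\beta]$ when $v'=\pi_t(v)$, and in $[-\zeta/2,0]$ otherwise. Both intervals are contained in $[-\beta\zeta,\beta]$, so $\bar x\in\beta\mathbb X_N$.

For any feasible input, (10) gives

$$f_{t-1}(v_{t-1})-f_t(v_t)\le8(1-\beta)/\zeta+2\delta=10\delta.$$

Hence $f_T(v_T)\ge1-10\delta T\ge\frac12$. By (ii), the first subsystem obtains from its own input a list of at most 32 values that contains $\alpha_{T+1}$.

Only the two end subsystems have private information, and a message needs $D$ rounds to travel between them. A block of $D$ network rounds can therefore be simulated by one round of simultaneous messages, in which each player reports everything that its subsystem sends during the block.

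Thus $(T-1)D$ network rounds give a protocol as in Lemma 5, with $Q$ polynomial in $M$, $1/\delta$ and $\log U$. Choose $U$ to be a sufficiently large power of $\lceil M/\delta\rceil$, with exponent depending only on $C$. The success probability is then less than $\frac12$. Finally, $T-1\ge1/(60\delta)$, and $s$ is polynomial in $M$, $1/\delta$ and $U$. □

*Remark 2:* On trees, the two bounds can be compared in the same bit model. In the problems of Theorem 2, the zero input gives a reference with $\|y^\circ-y^\beta\|_\infty\le3\zeta$, and it requires no communication. For every problem with such a reference, Proposition 1 lets any chosen root fix its part of a feasible solution in $O(\zeta D\log s/(1-\beta))$ rounds with quantized messages. Theorem 2 shows that this is optimal up to the factor $\log s$. The sweeps of Lemma 1 and Step 2 of Algorithm 1 use exact real numbers.

The same construction shows that sharing the model offline is essential.

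*Theorem 3:* Fix $C\ge1$, and consider two subsystems with $\zeta=1$ and $\beta=\frac12$. Suppose that each initially knows only its own model, that they exchange at most $q^C$ bits offline, and that online messages have at most $q^C$ bits. For infinitely many $q$, returning a feasible point with probability at least $\frac12$ for every $\bar x\in\beta\mathbb X_N$ requires $\Omega_C((q/\log q)^{1/3})$ rounds in the worst case, even when $s\le q^{O_C(1)}$.

*Proof.* For a given $T$, let $\delta=1/(32T)$, and replace (10) by the private constraints

$$|f_{t-1}(v)-f_t(\pi_t(v))|\le4\delta\qquad\text{for all }v.$$

The functions $g_t$ are now part of the local models, and only $\alpha_1$ is encoded in $\bar x$. By (i), $\bar x\in\frac12\mathbb X_N$. Every feasible input has $f_T(v_T)\ge\frac78$. By (ii) and Lemma 5, with $U$ a sufficiently large power of $T$, at least $T$ rounds are needed. The claim follows from $q=Tn_0=\Theta_C(T^3\log T)$. □

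## VI. Conclusions and future work

For DMPC problems with local polytopic constraints on a tree, offline preconditioning makes the number of rounds needed for feasibility independent of conditioning, without lengthening the messages. The remaining quantity $\zeta D/(1-\beta)$ is sufficient up to logarithmic factors, and it is necessary in the regime of Theorem 2. The cost bound $V_N(\bar x/\beta)$ adds only logarithmic factors, which involve $\kappa$, $\zeta$ and $1/(1-\beta)$.

We have not shown that the graph factor in Corollary 2, or the dependence on $\kappa$ and $\epsilon$ in Corollary 1, is optimal. The algorithm has not been evaluated numerically, and its local problems can be large. Theorem 3 rules out small exchanged summaries of the models in general, but they may suffice for structured classes of systems.

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems*, 2015.

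[2] S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. In *ACM-SIAM Symposium on Discrete Algorithms*, 2022.

[3] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1):120–145, 2011.

[4] H. Daumé III, J. M. Phillips, A. Saha, and S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. In *Algorithmic Learning Theory*, 2012.

[5] P. Giselsson. Optimal preconditioning and iteration complexity bounds for gradient-based optimization in model predictive control. In *American Control Conference*, 2013.

[6] P. Giselsson. Improving fast dual ascent for MPC – Part I: The distributed case. arXiv:1312.3012, 2013.

[7] P. Giselsson and S. Boyd. Metric selection in fast dual forward–backward splitting. *Automatica*, 62:1–10, 2015.

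[8] P. Giselsson, M. D. Doan, T. Keviczky, B. De Schutter, and A. Rantzer. Accelerated gradient methods and dual decomposition in distributed model predictive control. *Automatica*, 49(3):829–833, 2013.

[9] P. Giselsson and A. Rantzer. On feasibility, stability and performance in distributed model predictive control. *IEEE Transactions on Automatic Control*, 59(4):1031–1036, 2014.

[10] M. D. Grigoriadis and L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. *Mathematics of Operations Research*, 21(2):321–340, 1996.

[11] A. Jambulapati, Y. P. Liu, and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In *ACM Symposium on Theory of Computing*, 2022.

[12] A. Jambulapati and K. Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. In *Advances in Neural Information Processing Systems*, 2023.

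[13] D. Nanongkai, A. Das Sarma, and G. Pandurangan. A tight unconditional lower bound on distributed random walk computation. In *ACM Symposium on Principles of Distributed Computing*, 2011.

[14] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1):211–219, 1993.

[15] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. In *Advances in Neural Information Processing Systems*, 2018.

[16] J. Sherman. Nearly maximum flows in nearly linear time. In *IEEE Symposium on Foundations of Computer Science*, 2013.

[17] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *ACM Symposium on Theory of Computing*, 2017.

[18] S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.
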